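# How Little Does Weak Submodularity Need? Eigenvector Limits, the Vendi Score, and Scaling Laws

Claude

*Autonomous unpublished manuscript*

| Proof | Range | Tools beyond the spectral theorem |
|---|---|---|
| Friedland and Gaubert [2] | $\zeta=1$ | Loewner's integral representation; submodularity of $\log\det$ |
| Sagnol [4] | $\zeta=1$ | Loewner's analyticity theorem; a trace derivative formula; eigenvalue continuity |
| Pascoe [5] | $\zeta=1$ | First and second derivatives of matrix functions |
| Bilmes, Bhatt and Das [1] | $0\le\zeta\le1$ | A trace derivative formula; integration; rank-one interlacing |
| **This paper** | $0\le\zeta\le1$ | **Compactness of the unit sphere; the mean value theorem** |

*Table 1: **Weak submodularity needs only elementary tools.** The complete proof is Appendix A.1.*

## Abstract

A matrix spectral function scores a dataset by summing a scalar function $\phi$ over the eigenvalues of its Gram matrix. The main theorem of Bilmes, Bhatt and Das states that, for non-decreasing $\phi$, this score is monotone and $\zeta$-weakly DR submodular whenever $-\phi'$ is $\zeta$-weakly matrix monotone. Their proof assumes a differentiation formula for matrix traces, integrates it, and then obtains monotonicity from eigenvalue interlacing. We give a short, self-contained proof of the full theorem. One identity between eigenvectors supplies the slope of the score, even at repeated eigenvalues and for discontinuous $\phi'$. One mean value identity then gives both conclusions. We also give short proofs that the log Vendi score and the epoch-based scaling law are submodular.

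## 1 Introduction, Background, and Earlier Proofs

Greedy data selection has an approximation guarantee when the objective is monotone and has diminishing returns (DR), at least up to a factor $\zeta>0$. Bilmes, Bhatt and Das [1] show that spectral objectives inherit this property from a matrix inequality for $\phi'$. They single out this result, Theorem 2 below, as a main theoretical contribution.

The case $\zeta=1$ is older. Friedland and Gaubert [2] and Audenaert, Hiai and Petz [3] obtain it from Loewner's representation of matrix monotone functions. Sagnol [4, Proposition 2.3] compares slopes along two parallel line segments of matrices, after invoking Loewner's theorem to know that $\phi$ is analytic. Pascoe [5] gives another differential proof and a converse. The proof in [1] also uses parallel segments, and it is the only earlier proof we know for $\zeta<1$. The works closest to ours are [1] and [4].

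Comparing the slopes is easy once they are known. The real work is to find them, because eigenvalues can collide and eigenvectors can rotate. In [1] the slope formula is asserted without proof. The versions used in [4] and [5] require $\phi$ to be analytic and $C^1$, respectively, and for $\zeta<1$ neither follows from the hypothesis (Appendix C). A complete proof along these lines therefore needs a further smoothing argument, or Lewis's differentiability theorem for spectral functions [6] (see also [7]). For monotonicity, [1] appeals separately to its theorem on rank-one interlacing.

We keep the segments and simplify everything that the comparison rests on.

1. **No matrix calculus.** We diagonalize the perturbed matrices and let a subsequence of their eigenbases converge. The limit is an eigenbasis of the unperturbed matrix, and in this basis one equation gives the first-order change of each eigenvalue. Multiplicities need no separate treatment.
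2. **No integral.** As in Sagnol's argument for $\zeta=1$, only the sign of one derivative matters. Thus $\phi'$ need not be continuous, and no integrability has to be checked.
3. **No interlacing.** Monotonicity is the same identity with $\zeta$ replaced by $0$.

The individual devices are classical. The eigenvector equation is the finite-difference, or "integral", Hellmann–Feynman identity of Kim and Parr [8]. Extracting convergent eigenvectors is standard in perturbation theory. Our contribution is to assemble them into a proof that imports no matrix theorem other than diagonalization.

Section 2 states the main theorem and its consequences. Section 3 treats the epoch-based scaling law, which is independent of the rest. Section 4 concludes. Proofs are in Appendices A and B.

## 2 Matrix Spectral Functions

All square matrices below are real and symmetric, and $A\preceq C$ means that $C-A$ is positive semidefinite (PSD). If $A=\sum_i\lambda_iq_iq_i^\top$ with orthonormal $q_i$, then $\phi(A)=\sum_i\phi(\lambda_i)q_iq_i^\top$. Derivatives of functions on $[0,\infty)$ are one-sided at $0$.

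Let $V=\{1,\dots,n\}$, and let the design matrix $D\in\mathbb R^{n\times m}$ have rows $u_1^\top,\dots,u_n^\top$. For $X\subseteq V$, let $D[X]$ consist of the rows indexed by $X$, and put

$$B_X=D[X]^\top D[X]=\sum_{i\in X}u_iu_i^\top,\qquad f(X)=\operatorname{tr}\phi(B_X).$$

The gain of a sample $s\notin X$ is $f(s\mid X)=f(X\cup\{s\})-f(X)$. Fix $\zeta\in[0,1]$.

**Definition (Weak DR submodularity).** The function $f$ is *$\zeta$-weakly DR submodular* if $f(s\mid X)\ge\zeta f(s\mid Y)$ whenever $X\subseteq Y\subseteq V$ and $s\in V\setminus Y$. Submodularity is the case $\zeta=1$.

**Definition (Weak matrix monotonicity [1]).** Let $\phi$ be differentiable and non-decreasing. The non-positive function $-\phi'$ is *$\zeta$-weakly matrix monotone* if

$$\phi'(A)\succeq\zeta\,\phi'(C)\qquad\text{whenever }0\preceq A\preceq C.\tag{H}$$

### 2.1 Eigenvector Limits Give the Slope

Give a new sample $u$ a weight $t$. A small increase in this weight is shared among the eigenvalues according to the squared coordinates of $u$ in a suitable eigenbasis. Compactness finds that basis for us.

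**Lemma 1 (Slope of a Weighted Sample).** *Let $\phi:[0,\infty)\to\mathbb R$ be differentiable. Let $A\succeq0$ be $m\times m$, let $u\in\mathbb R^m$, and put $A_t=A+tuu^\top$. Then $t\mapsto\operatorname{tr}\phi(A_t)$ is differentiable on $[0,\infty)$, with derivative $u^\top\phi'(A_t)u$.* (Proof in Appendix A.1.)

### 2.2 One Mean Value Gives Weak Submodularity

The main theorem now follows, with the hypotheses and the constant of [1].

**Theorem 2 (Weak Matrix Monotonicity Implies Weak DR Submodularity [1]).** *Let $\phi:[0,\infty)\to\mathbb R$ be differentiable and non-decreasing, with $\phi(0)=0$. Suppose that $-\phi'$ is $\zeta$-weakly matrix monotone. Then, for every design matrix, $f$ is monotone non-decreasing and $\zeta$-weakly DR submodular.* (Proof in Appendix A.1.)

The proof of the DR inequality uses only (H), and not the monotonicity or normalization of $\phi$. Moreover, (H) is applied only to $m\times m$ matrices below $B_V$. It is therefore enough to assume it for spectra in $[0,\lambda_{\max}(B_V)]$, which is the form needed for the examples in [1].

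For an $n\times n$ matrix $K$, let $K[X]$ denote the principal submatrix indexed by $X$.

**Corollary 3 (Kernel Form [1]).** *For $\phi$ as in Theorem 2 and any PSD matrix $K$, the function $X\mapsto\operatorname{tr}\phi(K[X])$ is monotone non-decreasing and $\zeta$-weakly DR submodular.* (Proof in Appendix A.2.)

Pascoe's argument for the converse at $\zeta=1$ [5, Lemma 4.1] also carries over. It shows that the theorem loses nothing in the constant.

**Corollary 4 (Converse).** *If $\phi$ is differentiable and $f$ is $\zeta$-weakly DR submodular for every design matrix, then (H) holds.* (Proof in Appendix A.2.)

### 2.3 The log Vendi Score Needs No Loewner Theory

The Vendi score [9] measures diversity by spectral entropy. Following [1], we fix the kernel once, without renormalizing each subset, and take $0\log0=0$.

**Corollary 5 (Submodularity of Spectral Entropy [1, 2, 3]).** *For any PSD matrix $K$, the log Vendi score $X\mapsto-\operatorname{tr}\big(K[X]\log K[X]\big)$ is submodular.* (Proof in Appendix A.2.)

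## 3 Epoch-Based Scaling Laws are Log-Convex

The scaling law of Goyal et al. [10] describes training on $d$ distinct samples until a total of $\mathfrak c>0$ samples have been seen. Let $b>0$, and let $\beta_1\ge\beta_2\ge\cdots$ be the exponents of successive epochs. For $0<d\le\mathfrak c$ and $k=\lfloor\mathfrak c/d\rfloor$, the excess loss is

$$L(d)=b\,d^{-\beta_1}\left(\frac{\mathfrak c}{kd}\right)^{-\beta_{k+1}}\prod_{j=2}^k\left(\frac j{j-1}\right)^{-\beta_j}.$$

As in [1], this includes a final partial epoch, and we set $L(d)=b\,\mathfrak c^{-\beta_1}$ for $d>\mathfrak c$ and $L(0)=+\infty$.

For $\beta_j=\beta\,2^{-(j-1)/\tau}$ with $\beta,\tau>0$, the proof in [1] examines each interval on which $k$ is constant and then compares values and slopes at the breakpoints. One product formula replaces all of these checks.

**Theorem 6 (Product Form of the Epoch Law).** *For all $d>0$,*

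$$L(d)=b\,\mathfrak c^{-\beta_1}\prod_{j\ge1}\max\left\{1,\frac{\mathfrak c}{jd}\right\}^{\beta_j-\beta_{j+1}}.\tag{1}$$

*Hence $L$ is non-increasing and log-convex, and $X\mapsto c'-L(|X|)$ is monotone non-decreasing and submodular for every constant $c'$.* (Proof in Appendix B.)

## 4 Conclusions and Future Work

Weak matrix monotonicity of $-\phi'$ is the weak DR inequality for samples of vanishing weight. Lemma 1 establishes this by comparing eigenvectors, and the mean value theorem carries it to samples of full weight. The lemma also gives the slopes of the power sums that define Rényi versions of the Vendi score of order greater than one. Whether those slopes lead to useful constants $\zeta$ is not addressed here.

## A Proofs for Matrix Spectral Functions

### A.1 The Main Theorem

**Lemma 1 (restated).** *For differentiable $\phi$, $A\succeq0$ and $A_t=A+tuu^\top$, we have $\frac{d}{dt}\operatorname{tr}\phi(A_t)=u^\top\phi'(A_t)u$ at every $t\ge0$.*

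*Proof.* Take any sequence of numbers $r\ge0$ with $r\ne t$ and $r\to t$. It suffices to find a subsequence along which the difference quotient tends to the stated value.

For each $r$, choose an orthonormal eigenbasis, $A_rq_i(r)=\lambda_i(r)q_i(r)$. The unit sphere is compact, so along a subsequence each $q_i(r)$ has a limit $q_i$. Then $\lambda_i(r)=q_i(r)^\top A_rq_i(r)$ has a limit $\lambda_i$, the $q_i$ are orthonormal, and $A_tq_i=\lambda_iq_i$. Multiplying $A_r-A_t=(r-t)uu^\top$ by $q_i^\top$ on the left and $q_i(r)$ on the right gives

$$\big(\lambda_i(r)-\lambda_i\big)\,q_i^\top q_i(r)=(r-t)\,(q_i^\top u)\,\big(u^\top q_i(r)\big).$$

Since $q_i^\top q_i(r)\to1$, we get $(\lambda_i(r)-\lambda_i)/(r-t)\to(u^\top q_i)^2$. By differentiability of $\phi$ at each $\lambda_i$,

$$\frac{\operatorname{tr}\phi(A_r)-\operatorname{tr}\phi(A_t)}{r-t}
=\sum_i\big(\phi'(\lambda_i)+o(1)\big)\frac{\lambda_i(r)-\lambda_i}{r-t}
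\;\longrightarrow\;\sum_i\phi'(\lambda_i)(u^\top q_i)^2=u^\top\phi'(A_t)u.\qquad\blacksquare$$

**Theorem 2 (restated).** *If $\phi$ is differentiable, non-decreasing and normalized, and satisfies (H), then $f$ is monotone non-decreasing and $\zeta$-weakly DR submodular.*

*Proof.* Let $X\subseteq Y$, $s\notin Y$, $u=u_s$ and $z\in\{\zeta,0\}$. By Lemma 1, the mean value theorem applies on $[0,1]$ to

$$t\mapsto\operatorname{tr}\phi(B_X+tuu^\top)-z\operatorname{tr}\phi(B_Y+tuu^\top).$$

It gives $\theta\in(0,1)$ such that

$$f(s\mid X)-z\,f(s\mid Y)=u^\top\Big[\phi'(B_X+\theta uu^\top)-z\,\phi'(B_Y+\theta uu^\top)\Big]u.$$

For $z=\zeta$, the right side is non-negative by (H), since $B_X\preceq B_Y$. This is the DR inequality. For $z=0$, it is non-negative because $\phi'\ge0$. This is monotonicity. $\blacksquare$

### A.2 The Corollaries

*Proof of Corollary 3 (Kernel Form).* Take $D=K^{1/2}$. The matrices $K[X]=D[X]D[X]^\top$ and $B_X=D[X]^\top D[X]$ have the same nonzero eigenvalues, with multiplicity. Since $\phi(0)=0$, we have $\operatorname{tr}\phi(K[X])=f(X)$, and Theorem 2 applies. $\blacksquare$

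*Proof of Corollary 4 (Converse).* Let $0\preceq A\preceq C$, $u\in\mathbb R^m$ and $t>0$. Form $D$ by stacking $A^{1/2}$, $(C-A)^{1/2}$ and the row $\sqrt t\,u^\top$. Let $X$ index the first block, $Y$ the first two blocks, and $s$ the last row. The DR inequality reads

$$\operatorname{tr}\phi(A+tuu^\top)-\operatorname{tr}\phi(A)\ge\zeta\big[\operatorname{tr}\phi(C+tuu^\top)-\operatorname{tr}\phi(C)\big].$$

Divide by $t$ and let $t\downarrow0$. Lemma 1 gives $u^\top\phi'(A)u\ge\zeta\,u^\top\phi'(C)u$, which is (H) since $u$ is arbitrary. $\blacksquare$

*Proof of Corollary 5 (Submodularity of Spectral Entropy).* For $\varepsilon>0$, put $\phi_\varepsilon(x)=-(x+\varepsilon)\log(x+\varepsilon)$. We check (H) by the textbook argument for the matrix logarithm. We have

$$\phi_\varepsilon'(x)=-1+\int_0^\infty\left(\frac1{x+\varepsilon+r}-\frac1{1+r}\right)dr.$$

Inversion reverses the order of positive definite matrices, because $v^\top M^{-1}v=\max_w(2v^\top w-w^\top Mw)$. Hence $\phi_\varepsilon$ satisfies (H) with $\zeta=1$.

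The case $z=\zeta$ in the proof of Theorem 2 uses only (H), so $X\mapsto\operatorname{tr}\phi_\varepsilon(B_X)$ is submodular. Let $\varepsilon\downarrow0$, and pass from $B_X$ to $K[X]$ as in Corollary 3. $\blacksquare$

## B Proof for Epoch-Based Scaling Laws

*Proof of Theorem 6 (Product Form of the Epoch Law).* Put $r_j=\mathfrak c/(jd)$. If $d>\mathfrak c$, then every $r_j<1$ and (1) is immediate. Otherwise $r_j\ge1$ exactly when $j\le k$. Substituting $d=\mathfrak c/r_1$ and $j/(j-1)=r_{j-1}/r_j$ gives

$$L(d)=b\,\mathfrak c^{-\beta_1}\,r_1^{\beta_1}\,r_k^{-\beta_{k+1}}\prod_{j=2}^k\left(\frac{r_j}{r_{j-1}}\right)^{\beta_j}
=b\,\mathfrak c^{-\beta_1}\prod_{j=1}^kr_j^{\beta_j-\beta_{j+1}},$$

which is (1).

Thus $\log L$ is a constant plus a locally finite, non-negative combination of the functions $\max\{0,\log(\mathfrak c/j)-\log d\}$. Each is convex and non-increasing on $(0,\infty)$. So is $\log L$, and therefore so is $L$. The gain $L(d)-L(d+1)$ at a set of size $d$ is then non-negative and non-increasing in $d$. This includes $d=0$, where the gain is $+\infty$. $\blacksquare$

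## C Scope and Limitations

**The hypothesis does not force smoothness.** Let $w(x)=x^2\sin(1/x)$ with $w(0)=0$. Then $|w'|\le3$, and $w'$ is discontinuous at $0$. For $0<\delta<1/3$, put

$$\phi(x)=x+\delta\big(w(x-1)-w(-1)\big).$$

This function is normalized and increasing, and $\phi'$ is discontinuous at $1$. For all PSD matrices $A$ and $C$ of the same size,

$$\phi'(A)\succeq(1-3\delta)I\succeq\frac{1-3\delta}{1+3\delta}\,\phi'(C).$$

Taking $\delta$ small shows that, for every $\zeta<1$, Theorem 2 covers functions that are not $C^1$. This is why Lemma 1 assumes only differentiability.

**What is and is not new.** The statement of Theorem 2 is from [1], the formula in Lemma 1 is known [6], and the use of parallel segments is from [1, 4]. A reader who grants the slope formula and interlacing will find the proof in [1] already short. The simplification here is in the complete argument: the slope formula is proved in a few lines from the spectral theorem, and the integration and interlacing steps are removed. The algorithmic and experimental results of [1] are outside our scope.
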